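# Monotonic Improvement to the Global Optimum in Fully Decentralized Learning, and Its Cubic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized policy optimization can make a team's joint policy improve monotonically, but its guarantee assumes exact critics and allows it to stop at a suboptimal policy. The decentralized methods that reach the optimum let the team get worse along the way. We show that both guarantees can be obtained together, from samples, and we determine the cost. In every episodic cooperative Markov game whose uniform initial policy is not a Nash equilibrium, agents that never see each other's actions can reach an $\epsilon$-optimal joint policy while, with high probability, the expected return never decreases from one episode to the next. The number of episodes is polynomial in the size of the game, $1/\epsilon$ and $1/g$, where $g$ is the largest gain from a change by one agent at one state of the initial policy. Moreover, any class of games that centralized training solves from $n$ initial trajectories can be solved in this way in $\tilde O(n^3/g^2+1/\epsilon^2)$ episodes, up to factors polynomial in the horizon and the numbers of agents and individual actions. A lower bound shows that the term $n^3/g^2$ is optimal. On the games that prove it, about $n$ episodes suffice if either monotonicity or decentralization is dropped.

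## 1 Introduction

In fully decentralized cooperative multi-agent reinforcement learning (MARL), an agent observes states, team rewards and its own actions. It has no message channel, and it shares no parameters. Su and Lu (2022) showed that monotonic improvement of the joint policy is possible in this setting. Their method, decentralized policy optimization (DPO), lets each agent maximize one term of a separable lower bound on the joint improvement.

They point out two limitations. DPO stays away from the global optimum even in a tabular game. Its guarantee also concerns an exact update and need not survive the approximations made in the sample-based algorithm. This leaves a basic question: *can fully decentralized agents reach the global optimum from samples without ever making the joint policy worse, and at what cost relative to centralized training?*

A centralized learner can hold the initial policy fixed, record joint actions, and switch once. Decentralized agents who hold their policies fixed see only marginal effects. To learn joint effects they must change their policies, before they know which changes are harmless.

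We answer the question with three results. Below, $g$ is the largest gain that one agent can obtain by changing the initial policy at one state.

- **Reduction.** A centralized learner that uses $n$ trajectories of the initial policy can be run by monotone, fully decentralized agents in about $n^3/g^2$ episodes (Theorem 1). The overhead is polynomial in the number of agents.
- **Global optimality.** Every game with $g>0$ can be solved monotonically in polynomially many episodes, with no coverage assumption (Theorem 2). The condition $g>0$ cannot be removed (Proposition 1).
- **Lower bound.** Both exponents in $n^3/g^2$ are optimal among all algorithms (Theorem 3).

The algorithm rests on a dichotomy. If an agent's policy barely affects the return, the agent can cheaply play an announced action sequence. If its policy does affect the return, the agent can use that effect to report what it played. In both cases its actions become known to the team. One agent pays for all the resulting fluctuations by taking its own improvement very slowly.

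Information therefore travels through the ordinary team reward. In the games of Theorem 3 every monotone learner has to use this route, and a reward with nondecreasing mean carries only about $T^{1/3}$ bits in $T$ episodes.

## 2 Related Work

**Monotonic improvement.** DPO adapts the trust-region argument of Schulman et al. (2015). Sun et al. (2022) give related bounds for decentralized PPO. A later method, TVPO, is also monotone with exact critics and converges to a suboptimum (see Jiang et al., 2024). Work on Markov potential games gives rates of convergence to Nash equilibria (Ding et al., 2022; Alatur et al., 2024; Etesami, 2026). None of these results gives global optimality.

**Decentralized learning of the optimum.** Optimality guarantees are known for deterministic games (Lauer and Riedmiller, 2000), stochastic teams (Yongacoglu et al., 2022; Jiang and Lu, 2023), and cooperative bandits with a prearranged schedule (Chang et al., 2022). Kiremitci et al. (2026) obtain finite-time guarantees with explicit one-bit messages. These methods explore without requiring the executed policies to improve. To our knowledge, no earlier result combines the two guarantees or lower-bounds the cost of doing so.

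**Techniques.** Signalling through rewards is familiar from multiplayer bandits (Boursier and Perchet, 2019), where collisions provide a known channel. Here a channel must be discovered, may not exist, and may never lower the return. Paying for exploration with gains appears in conservative bandits (Wu et al., 2016), under a constraint on cumulative reward. Theorem 2 uses standard layer-by-layer estimation of a truncated model, as in Qiao et al. (2022). The lower bounds use the correlation argument of Witsenhausen (1975) and the covering of monotone sequences from online isotonic regression (Kotłowski et al., 2016).

## 3 Method

We first fix the model. We then select one agent and give it a critic with two entries. This critic lets the team collect joint trajectories monotonically, and the algorithm follows.

### 3.1 Preliminaries

**Cooperative Markov game.** There are $N\ge2$ agents, $S$ states, $A\ge2$ actions per agent and $H$ steps per episode. The first state is fixed; a random first state can be modelled by one extra step. At step $h$, the reward and next state are drawn from an unknown law that depends on $h$, the state and the joint action. Rewards are nonnegative, and the episode's return $R$ is at most $1$.

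Let $J(\pi)=\mathbb E_\pi[R]$. Its maximum $J^*$ is attained by a deterministic Markov joint policy, which is a product of individual policies.

**Fully decentralized learning.** Every agent observes the states and rewards, and remembers its own actions and random draws. Agents know their indices, the episode number and $N,S,A,H,\epsilon,\delta$. They share no randomness.

Before episode $t$, agent $i$ chooses a policy $\pi_t^i$ from its own past. The episode is played with fresh, independent private randomness. A policy may use the agent's history within the episode. In particular, an agent can mix two policies by tossing a coin at the start of the episode, and $J$ is affine in the mixing weight.

Learning starts from the uniform policy, $\pi_1=\pi^0$. A run **succeeds in $T$ episodes** if

$$
J(\pi_1)\le J(\pi_2)\le J(\pi_3)\le\cdots\qquad\text{and}\qquad J(\pi_T)\ge J^*-\epsilon .
$$

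Every executed policy appears in this sequence, including those used for exploration.

**Initial gain.** Let $\rho_h$, $V_h$ and $Q_h^i$ be the state distribution, value function and decentralized critic of agent $i$ under $\pi^0$. Define

$$
G_h^i(s,a)=\rho_h(s)\big(Q_h^i(s,a)-V_h(s)\big),\qquad g=\max_{i,h,s,a}G_h^i(s,a).
$$

Thus $G_h^i(s,a)$ is the change in $J$ when agent $i$ plays $a$ at $(h,s)$. These gains average to zero over $a$, so $g\ge0$.

If $g=0$, all individual advantages vanish at all reachable states. By the performance difference identity, $g=0$ therefore holds exactly when $\pi^0$ is a Nash equilibrium. The agents do not know $g$.

The notation $\tilde O$ hides factors polylogarithmic in all parameters. Our procedures run in *blocks* of episodes with a constant joint policy. We apply concentration bounds conditionally on the past, up to the first inaccurate estimate.

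### 3.2 Decentralized Critic

One agent will be the *leader*, and the others are *followers*. The leader holds an *override*: at one pair $(h^*,s^*)$, with a fixed probability, it replaces its action by $a^*$.

For a product policy $p$, let $(p,x)$ denote the following joint policy. Everyone plays $p$, but the leader first tosses a private coin with heads probability $x$ and applies its override on heads. Let $q_0(p)$ and $q_1(p)$ be the expected returns on tails and heads, and write $q=(q_0,q_1)$. Then

$$
J(p,x)=(1-x)\,q_0(p)+x\,q_1(p). \tag{1}
$$

The leader sees its coin, so it can estimate both entries of $q(p)$. Norms of such pairs are maximum norms.

**Lemma 1.** *There is a fully decentralized procedure for which the following holds with probability at least $1-\delta/4$. If $g=0$, the agents play $\pi^0$ forever. If $g>0$, the policy changes once, from $\pi^0$ to $(\pi^0,1/4)$, and after $\tilde O(NA^2/g^2)$ episodes all agents know the leader and a number $u\ge g/3$ such that*

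$$
q_1(\pi^0)-q_0(\pi^0)\ge 7u/8. \tag{2}
$$

*Proof.* In round $k=1,2,\dots$, set $u=2^{-k}$. The round has blocks $0,\dots,N$, each of $\tilde O(A^2/u^2)$ episodes.

In block $0$ everyone plays $\pi^0$. Agent $i$ estimates each $G_h^i(s,a)$ by averaging the unbiased estimator

$$
R\,\mathbf 1[s_h=s]\,\big(A\,\mathbf 1[a_h^i=a]-1\big).
$$

Choose the block length so that, except with probability $2^{-k}\delta/4$, these estimates have error at most $u/8$ and every block's average return has error at most $u/32$. Hoeffding's inequality permits this.

In block $i\ge1$, agent $i$ checks whether it has an estimate $\hat G\ge u$. If so, it takes the corresponding change as its override, applied with probability $u/\hat G$, and sets $x=1/4$. Otherwise it keeps playing uniformly. The true gain $G$ satisfies $G\ge7\hat G/8$, so (2) holds whenever an agent moves.

A move raises $J$ by at least $7u/32$. Hence the average return of block $i$ exceeds that of block $0$ by more than $u/8$ if and only if agent $i$ moved. Everyone sees this, and the procedure stops at the first such block.

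If $g=0$, no estimate reaches $u$. If $g>0$, some estimate reaches $u$ as soon as $u\le8g/9$, so the final $u$ is at least $g/3$. Summing the lengths of the rounds gives the bound. ∎

### 3.3 Decentralized Sampling

A *full trajectory* lists the states, rewards and joint actions of an episode. We now show how all agents can obtain the same sample of full trajectories.

A *plan* $b$ assigns to each state sequence $s_1,\dots,s_h$ either a joint action or the instruction to play uniformly. Agent $i$ follows it by drawing a uniform *seed* $z\in[A]^H$ and playing $z_h$ whenever the instruction at step $h$ is uniform. Write $b^i[z]$ for the resulting deterministic policy. The states and all the seeds together determine the joint actions.

Let $\operatorname{dev}(b)$ be the probability that a trajectory of $\pi^0$ meets an instruction of $b$ other than uniform. The policies $b$ and $\pi^0$ can be coupled until this happens. The override multiplies the probability of a trajectory of $\pi^0$ by at most $A$. Therefore

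$$
\|q(b)-q(\pi^0)\|\le A\operatorname{dev}(b). \tag{3}
$$

**Lemma 2.** *Suppose a leader has been selected as in Lemma 1, and fix integers $E,n\ge1$. There is a fully decentralized procedure with at most $E$ phases. Phase $e$ takes a plan $b_e$ with $\operatorname{dev}(b_e)\le u/(16AE)$, computed by a common rule from the earlier outputs. For an event $\mathcal E$ of probability at least $1-\delta/4$, the following hold.*

1. *On $\mathcal E$, the value $J$ never decreases, the procedure uses $\tilde O\big(N^8H^3(nE)^3/u^2\big)$ episodes, and phase $e$ gives all agents the same list $D_e$ of $n$ full trajectories.*
2. *Let $\mathcal B_e$ be a set of lists determined before phase $e$. If $n$ independent trajectories of $b_e$ belong to $\mathcal B_e$ with probability at most $\delta_0$, then $\Pr(\mathcal E\cap\{D_e\in\mathcal B_e\})\le N\delta_0$.*

*Proof.* Let $B$ be an upper bound on the total number of blocks, to be fixed below. Put

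$$
\Delta=\frac1{4B},\qquad \tau=\frac{u\Delta}{20N},\qquad L=\big\lceil C\tau^{-2}\log(B/\delta)\big\rceil ,
$$

where $C$ is a large constant. Each block has $L$ episodes.

The leader raises $x$ by $\Delta$ before every block, with one exception described below. At the start of each phase it raises $x$ by a further $1/(4E)$. Thus $x$ stays in $[1/4,3/4]$.

Let $\mathcal E$ be the event that, in every block, both coin outcomes occur, the leader's estimate $\hat q$ has error at most $\tau/8$, and the average return has error at most $\tau/8$. Hoeffding's inequality and a union bound give $\Pr(\mathcal E)\ge1-\delta/4$. We describe one phase, with plan $b$, on this event.

**Broadcasts.** To let the leader send a bit, the team plays $b$ for two blocks. Between them the leader raises $x$ by $\Delta$ for a one, and leaves $x$ unchanged for a zero. This is the exception mentioned above. The followers decode a one if the average return rises by more than $\tau/2$.

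**Links.** A *link* for follower $i$ is a commonly known pair of product policies $p,p'$ that differ only in agent $i$ and satisfy $\|q(p)-q(p')\|\ge\tau$. To send a bit, the team plays a block of $p$, followed by a block of $p$ or $p'$ at agent $i$'s choice. The leader decodes by testing whether its two estimates differ by more than $\tau/2$. It then broadcasts the bit. Each phase starts with no links.

**One sample.** Set $p=b$. For each follower $i$ without a link, in order, do the following.

1. The leader draws a uniform seed $z^i$ and broadcasts it. Let $p_\lambda$ be $p$ with agent $i$'s policy replaced by $(1-\lambda)b^i+\lambda b^i[z^i]$.
2. The team plays a block of $p$.
3. For $\lambda=2^{-\ell},2^{-\ell+1},\dots,1$, where $\ell=\lceil\log_2(1/\tau)\rceil$, the team plays a block of $p_\lambda$. After each such block the leader broadcasts whether $\|\hat q(p_\lambda)-\hat q(p)\|>2\tau$.
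4. At the first positive answer, $(p,p_\lambda)$ becomes agent $i$'s link. The samples collected in this phase are discarded, and collection restarts with all links kept.
5. If every answer is negative, replace $p$ by $p_1$.

After these steps, every follower without a link uses a known seed under $p$. The team now plays a block of $p$. The sample is the first episode of this block in which the leader's coin shows tails.

The leader broadcasts that episode's position and its own seed. Each follower with a link sends the seed it used there. Everyone can then reconstruct the full trajectory. The phase ends when $n$ samples have been collected without a restart.

**Size of the changes.** By linearity,

$$
q(p_\lambda)-q(p)=\lambda\big(q(p_1)-q(p)\big).
$$

For the first $\lambda$ this has norm at most $\tau$. A negative answer implies norm at most $9\tau/4$, so the next norm is at most $9\tau/2$. A positive answer implies norm at least $7\tau/4$, so step 4 produces a valid link.

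Each product policy $p$ used in the phase arises from $b$ by at most $N-1$ such changes. Hence

$$
\|q(p)-q(b)\|\le5N\tau=u\Delta/4. \tag{4}
$$

By (3) and (4), $\|q(p)-q(\pi^0)\|\le u/8$. With (2), this gives

$$
q_1(p)-q_0(p)\ge u/2. \tag{5}
$$

A broadcast one therefore raises $J$ by at least $u\Delta/2\ge\tau$, and a zero leaves it unchanged. By induction over the blocks, every bit is decoded correctly and (4) and (5) hold throughout.

**Monotonicity.** Suppose consecutive blocks of a phase use $(p,x)$ and $(p',x+\Delta)$. By (1), (4) and (5),

$$
J(p',x+\Delta)-J(p,x)\ \ge\ \Delta\big(q_1(p')-q_0(p')\big)-\|q(p')-q(p)\|\ \ge\ 0 .
$$

Within a broadcast zero the policy does not change.

Each phase begins and ends with a broadcast, and therefore with its own plan. By (3), consecutive plans differ in $q$ by at most $u/(8E)$, where we set $b_0=\pi^0$. By (5), the extra increase of $1/(4E)$ in $x$ covers this difference.

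**Length.** Every restart creates a link, so a phase has at most $N$ attempts. One sample takes $O\big(N(H\log A+\log L)\big)$ blocks. It is enough that

$$
B\ge C'N^2nE\,(H\log A+\log L)
$$

for a large constant $C'$. This holds for some $B=\tilde O(N^2HnE)$. The number of episodes is at most $BL=\tilde O(N^2B^3/u^2)$, which proves part 1.

**Distribution.** At the start of an attempt, draw $n$ independent tuples. Each consists of a seed for every agent and the environment's randomness for one episode.

For the $k$th sample, take the seeds drawn in step 1 from the $k$th tuple. Use the rest of that tuple in the first tails episode of the sampling block. The leader's coins are independent of the seeds and the environment's randomness, so this leaves the law of the procedure unchanged.

Running $b$ on the tuples defines $n$ independent trajectories, whether or not the attempt finishes. On $\mathcal E$, an attempt that finishes returns exactly these trajectories. A union bound over at most $N$ attempts proves part 2. ∎

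### 3.4 Algorithm

A *certificate* is a product policy $\hat\pi$ and a number $\hat J$ with

$$
J^*-\epsilon/2\le\hat J\le J(\hat\pi).
$$

> **Algorithm 1**
>
> 1. Select a leader (Lemma 1).
> 2. Collect common lists of full trajectories (Lemma 2).
> 3. Each agent applies the same deterministic rule to these lists and obtains $(\hat\pi,\hat J)$.
> 4. Keep the current policy for $\lceil8\epsilon^{-2}\log(8/\delta)\rceil$ episodes. Let $\bar R$ be their average return.
> 5. If $\hat J\ge\bar R+\epsilon/4$, play $\hat\pi$ forever. Otherwise keep the current policy forever.

**Theorem 1 (reduction).** *Let $\mathcal G$ be any class of games. Suppose a deterministic rule maps $n$ independent full trajectories of $\pi^0$ to a certificate with probability at least $1-\delta/(4N)$, in every game of $\mathcal G$. Then, in every game of $\mathcal G$ with $g>0$, Algorithm 1 succeeds with probability at least $1-\delta$ in*

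$$
\tilde O\left(\frac{N^8H^3n^3+NA^2}{g^2}+\frac1{\epsilon^2}\right)
$$

*episodes.*

*Proof.* Apply Lemma 2 with $E=1$ and $b_1=\pi^0$. Let $\mathcal B_1$ be the set of lists on which the rule fails. Except with probability $3\delta/4$, steps 1–3 are monotone and give a certificate. Except with a further probability $\delta/4$, the average $\bar R$ is within $\epsilon/4$ of the current value $J_{\rm cur}$.

If the agents switch, then $J(\hat\pi)\ge\hat J\ge J_{\rm cur}$, and $\hat\pi$ is $\epsilon$-optimal. Otherwise,

$$
J_{\rm cur}\ge\bar R-\epsilon/4>\hat J-\epsilon/2\ge J^*-\epsilon .
$$

The number of episodes follows from the two lemmas. ∎

The bound involves the number of joint actions only through $n$, and the number of states only through $n$ and logarithms. In a general game, however, $\pi^0$ may reach important states with exponentially small probability. The next theorem handles this case by departing from $\pi^0$ only after a rare state is reached.

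**Theorem 2 (global optimality).** *There is a choice of plans and of the rule in step 3 such that, in every cooperative Markov game with $g>0$, Algorithm 1 succeeds with probability at least $1-\delta$ in*

$$
\operatorname{poly}\big(S,H,A^N,1/\epsilon,1/g,\log(1/\delta)\big)
$$

*episodes.*

*Proof.* Set

$$
E=SH^2+1,\qquad \kappa=\frac{u}{48AES},\qquad \zeta=\frac{\epsilon}{16SH^2},\qquad n=\tilde O\Big(\frac1{\kappa^2}+\frac{SA^{2N}}{\kappa\zeta^3}\Big).
$$

We choose the logarithmic factors so that, for independent trajectories, the requirements placed on each phase below fail with probability at most $\delta/(4NE)$. By part 2 of Lemma 2, these failures contribute at most $\delta/4$ in total.

The first phase uses $\pi^0$ and estimates every $\rho_h(s)$ within $\kappa$. Call $(h,s)$ *heavy* if its estimate is at least $2\kappa$, and *light* otherwise. Heavy pairs have $\rho_h(s)\ge\kappa$, and light pairs have $\rho_h(s)\le3\kappa$. The initial pair is heavy.

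**Reaching a state.** Suppose a deterministic Markov joint policy $\sigma$ reaches $(h,s)$ with probability at least $H\zeta$. For $k\le h$, let $b^{(k)}$ prescribe $\sigma$ at steps $k,\dots,h-1$ if $(k,s_k)$ is light, and uniform play in all other cases. Then

$$
\operatorname{dev}(b^{(k)})\le3\kappa S=u/(16AE),
$$

so Lemma 2 applies to these plans.

We claim that one of them reaches $(h,s)$ with probability at least $\kappa\zeta A^{-N}$. If $(h,s)$ is heavy, take $b^{(h)}=\pi^0$. Otherwise, let $e_k(y)$ be the probability under $\sigma$ that $(k,y)$ is the first light pair visited. The preceding pair is heavy, so

$$
e_k(y)\le\sum_{s':\,(k-1,s')\text{ heavy}}P_{k-1}\big(y\mid s',\sigma_{k-1}(s')\big)\le\frac{A^N}{\kappa}\rho_k(y),
$$

where $P_{k-1}$ is the transition kernel. Consequently,

$$
H\zeta\le\sum_{k\le h}\ \sum_{y:\,(k,y)\text{ light}}e_k(y)\Pr\nolimits_\sigma(s_h=s\mid s_k=y)\le\frac{A^N}{\kappa}\sum_{k\le h}\Pr\nolimits_{b^{(k)}}(s_h=s).
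$$

This proves the claim.

**Estimating a state.** Run one phase for each of these $h$ plans, and let $n_0=\tilde O(S/\zeta^2)$. We require two things of each phase.

- If a joint action occurs at $(h,s)$ at least $n_0$ times, its first $n_0$ outcomes estimate the mean reward within $\zeta$ and the transition law within $\zeta$ in $\ell_1$.
- If the plan reaches $(h,s)$ with probability at least $\kappa\zeta A^{-N}$, every joint action occurs there at least $n_0$ times.

The first follows from Hoeffding's inequality and a union bound over sets of states. The second follows from a Chernoff bound, since all plans are uniform at step $h$. By the claim, some phase supplies estimates for every joint action at $(h,s)$. We use the first such phase.

**Building a model.** Process $h=1,\dots,H$ in order, marking each pair as kept or dropped. In the *truncated game*, an episode ends without further reward on arrival at a dropped pair.

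For a deterministic Markov policy $\sigma$, let $\bar\rho_h^\sigma$ be the arrival probabilities in the truncated game. Let $\hat\rho_h^\sigma$ be the same probabilities computed with the estimated transitions. If all kept pairs before step $h$ have been estimated, the errors add along the steps:

$$
\|\hat\rho_h^\sigma-\bar\rho_h^\sigma\|_1\le(h-1)\zeta\qquad\text{for every }\sigma. \tag{6}
$$

Keep $(h,s)$ if $\max_\sigma\hat\rho_h^\sigma(s)\ge2H\zeta$. By (6), a maximizer reaches $(h,s)$ in the real game with probability at least $H\zeta$, so the pair can be estimated as above. Otherwise drop it. In that case $\bar\rho_h^\sigma(s)\le3H\zeta$ for every $\sigma$. This uses at most $E$ phases in total.

Each $\sigma$ meets a dropped pair with probability at most $3SH^2\zeta$. By (6), its value $\hat J(\sigma)$ in the estimated model is within $H^2\zeta$ of its value in the truncated game. Hence

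$$
|\hat J(\sigma)-J(\sigma)|\le4SH^2\zeta=\epsilon/4 .
$$

If $\hat\sigma$ maximizes $\hat J(\sigma)$, then $\big(\hat\sigma,\hat J(\hat\sigma)-\epsilon/4\big)$ is a certificate. The proof ends as for Theorem 1. ∎

**Partial observability.** A finite-horizon Dec-POMDP with an observed team return is a one-step game whose actions are deterministic local policies. Suppose each agent has $K$ such policies. Estimating all $K^N$ payoffs gives a certificate from $n=\tilde O(K^N/\epsilon^2)$ samples. Theorem 1 thus gives monotone learning of an $\epsilon$-optimal policy in every such Dec-POMDP whose uniform policy is not a Nash equilibrium. Here $K$ can be very large.

## 4 Lower Bounds

We now examine three features of Algorithm 1: its final jump, its need for $g>0$, and its cubic cost.

### 4.1 A Didactic Example

Consider a variant of the climbing game (Claus and Boutilier, 1998) with two agents and five actions each. The reward is $1$ if both choose action 1, $0$ if exactly one does, and $3/4$ otherwise. Let $p_1,p_2$ be the probabilities of action 1, and let $m$ be their average. Then

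$$
J=p_1p_2+\tfrac34(1-p_1)(1-p_2)\le m^2+\tfrac34(1-m)^2,
$$

with equality at the uniform policy. The right side is a convex parabola symmetric about $3/7$. Every policy in a monotone run therefore has $m\le1/5$ or $m\ge23/35$.

In the first region $J\le3/4$. To exceed this value, some agent must move by at least $16/35$ in total variation in one update. No monotone method with a smaller trust region can do so.

In the first region we also have $p_1,p_2<3/7$, so each agent's critic ranks action 1 below the others. An agent that maximizes its expected advantage minus a nonnegative penalty, vanishing at the old policy, never raises $p_i$. Changing the penalty in DPO therefore cannot close its gap to the optimum.

### 4.2 Starting at an Equilibrium

**Proposition 1.** *Consider one-step games with two agents, actions $\pm1$, and Bernoulli reward of mean*

$$
\tfrac12+\tfrac\theta4a_1a_2+\xi(a_1+a_2),\qquad \theta\in\{\pm1\},\quad|\xi|\le\tfrac18 .
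$$

*Suppose a fully decentralized learner is monotone with probability at least $1-\delta$ in each of them. For $\xi=0$ and some $\theta$, it plays $\pi^0$ forever with probability at least $1/4-3\delta$, although $J^*-J(\pi^0)=1/4$.*

*Proof.* Let $\mu_1,\mu_2$ be the mean actions in the first episode in which they are not both zero.

If exactly one is nonzero, this move lowers $J$ whenever $\xi$ has the opposite sign. The law of any finite number of episodes is continuous in $\xi$ in total variation. Let $\xi\to0$ from either side, and then let the number of episodes grow. At $\xi=0$, a first move of this kind therefore has probability at most $2\delta$. A first move with $\theta\mu_1\mu_2<0$ has probability at most $\delta$.

It remains to bound first moves with $\theta\mu_1\mu_2>0$. Feed the agents an infinite sequence of independent episodes of $\pi^0$, each agent seeing its own actions and the rewards. Let $F_i$ be the sign of agent $i$'s first nonzero mean, or $1$ if there is none. This experiment agrees with the real run until the first move. The remaining probability is thus at most $\Pr_\theta(F_1F_2=\theta)$.

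The law of the rewards does not depend on $\theta$. Given the rewards, the action pairs are independent, with uniform marginals and correlations $\theta(2R_t-1)/2$. Condition also on the private randomness, and expand $F_i$ in the Fourier–Walsh basis of agent $i$'s actions. By Cauchy–Schwarz,

$$
\mathbb E_+[F_1F_2]-\mathbb E_-[F_1F_2]\le2\sum_{|U|\text{ odd}}2^{-|U|}\,|\hat F_1(U)\hat F_2(U)|\le1 .
$$

It follows that $\Pr_+(F_1F_2=1)+\Pr_-(F_1F_2=-1)\le3/2$. For one value of $\theta$, the probability of ever moving is at most $3/4+3\delta$. ∎

### 4.3 The Cubic Price

**Theorem 3.** *Let $d$ be sufficiently large, let $e^{-\sqrt d}\le g_0\le(\log d)^{-3}$, and put $M=\lceil24\log(d/g_0)\rceil^2$. There is a class of games with $N=M+1$, $A=H=2$, $S=3d+1$ and $g\in[g_0,2g_0]$ that has the following properties at $\epsilon=1/8$.*

1. *A certificate can be computed with probability at least $1-\delta$ from $O(d\log(d/\delta))$ full trajectories of $\pi^0$. A centralized learner therefore succeeds in that many episodes.*
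2. *Fully decentralized agents that need not be monotone find an optimal policy in $O(d\log(d/\delta))$ episodes with probability at least $1-\delta$.*
3. *For every fully decentralized learner, there is a game in the class in which it has probability less than $1/2$ of succeeding in*
$$
T=\Big\lfloor10^{-5}\,\frac{d^3}{g_0^2M^3}\Big\rfloor
$$
*episodes.*

*Proof.* **The games.** Actions are $\pm1$, and games are indexed by $\theta\in\{\pm1\}^d$. Let $v\in\{\pm1\}^M$ be the first actions of agents $2,\dots,N$. Define

$$
f(v)=\tfrac34+g_0\sum_iv_i,\qquad W=\Big\{v\ne-\mathbf 1:\ \sum_iv_i\le-\sqrt M\Big\}.
$$

For large $d$ we have $g_0M\le1/16$, so $f$ takes values in $[11/16,13/16]$. Let $\psi$ be a known function equal to $\pm1$ on $W$ and to zero elsewhere. We choose its signs below.

The second state is $(j,y)$, where $j$ is uniform on $[d]$.

- If $v\ne-\mathbf 1$, the first reward is Bernoulli with mean $f(v)$. Independently, $y\in\{\pm1\}$ has mean $\theta_j\psi(v)$. The second reward is zero.
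- If $v=-\mathbf 1$, the first reward is zero and $y=\star$. The second reward is one if agent 1 then plays $\theta_j$, and zero otherwise.

For a product policy, let $\mu=\mathbb E[v]$. Let $\alpha$ be the probability that agent 1 answers correctly at $(j,\star)$, averaged over $j$. Then

$$
J=f(\mu)+\Pr\nolimits_\mu(v=-\mathbf 1)\,\big(\alpha-f(-\mathbf 1)\big). \tag{7}
$$

Clearly $J^*=1$. Since $2^{-M}\le g_0$, equation (7) gives $g\in[g_0,2g_0]$ and $J(\pi^0)\ge3/4-g_0$.

**Parts 1 and 2.** If $v\in W$, then $\theta_j=y\psi(v)$. Under $\pi^0$ this happens with probability at least $1/10$ for large $M$, by the central limit theorem. Coupon collecting recovers $\theta$ and proves part 1. For part 2, agents $2,\dots,N$ repeatedly play a prearranged $v\in W$, and agent 1 reads $\theta$ from the states.

**Choosing the signs.** Put

$$
w=(g_0/d)^3,\qquad \mathcal K=\Big\{\mu\in[-1,1]^M:\sum_i\mu_i\ge-1\Big\}.
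$$

We choose $\psi$ so that, for every $\mu\in\mathcal K$,

$$
\Pr\nolimits_\mu(v=-\mathbf 1)\le w,\qquad|\mathbb E_\mu[\psi]|\le w,\qquad|\mathbb E_\mu[f\psi]|\le w. \tag{8}
$$

For $\mu\in\mathcal K$ and $v\in W\cup\{-\mathbf 1\}$,

$$
\Pr\nolimits_\mu(v)=\prod_i\Big(1-\frac{|v_i-\mu_i|}2\Big)\le\beta:=e^{-(\sqrt M-1)/2}.
$$

Since $w\ge e^{-\sqrt M/8}$, the first inequality in (8) holds.

Now choose the signs independently and uniformly. For fixed $\mu\in\mathcal K$ we have $\sum_{v\in W}\Pr_\mu(v)^2\le\beta$. By Hoeffding's inequality, each expectation in (8) exceeds $w/2$ in absolute value with probability at most $2e^{-w^2/(8\beta)}$.

Take a grid in $[-1,1]^M$ that includes the endpoints, has spacing at most $w/(2M)$, and has at most $(6M/w)^M$ points. Rounding $\mu$ upward to the grid keeps it in $\mathcal K$ and changes each expectation by at most $w/2$. The logarithm of the grid size is $O(M^{3/2})$, whereas $w^2/\beta\ge e^{\sqrt M/4-1/2}$. A union bound therefore gives signs that satisfy (8).

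**What monotonicity implies.** For part 3, draw $\theta$ uniformly. Write $J_t,\mu_t,\alpha_t$ for the quantities of episode $t$. Let $t^*$ be the first episode with $\alpha_t>2/3$.

For $t<t^*$, equation (7) gives $J_t\le f(\mu_t)\le13/16$. A successful run therefore has $t^*\le T$. It also has $f(\mu_t)\ge J_t\ge3/4-g_0$ for $t<t^*$. In these episodes,

$$
\mu_t\in\mathcal K,\qquad|J_t-f(\mu_t)|\le w,\qquad J_t\in I:=\big[\tfrac34-g_0,\ \tfrac34+g_0M\big]. \tag{9}
$$

By (8), the probability that some episode $t\le T$ has both $\mu_t\in\mathcal K$ and $y=\star$ is at most $Tw\le1/10$.

**The observations of agent 1.** Let $O_t=(r,j,y)$ consist of the first reward and the second state, and put $\mathcal O=\{0,1\}\times[d]\times\{\pm1\}$. Let $\omega$ be all the private randomness of agent 1. As long as the observations lie in $\mathcal O$, its policy in episode $t$ is a function of $\omega$ and $O_1,\dots,O_{t-1}$.

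Let $\mathcal F_{t-1}$ be generated by $\theta$, $\omega$, the first $t-1$ episodes and the policies chosen for episode $t$. Put $P_t(o)=\Pr(O_t=o\mid\mathcal F_{t-1})$. For $\lambda\in I$, define a distribution on $\mathcal O$ by

$$
\nu_\lambda(r,j,y)=\frac{\lambda^r(1-\lambda)^{1-r}}{2d}.
$$

By construction,

$$
2d\,P_t(1,j,y)=\mathbb E_{\mu_t}\big[f(v)\,(1+y\theta_j\psi(v))\,\mathbf 1[v\ne-\mathbf 1]\big].
$$

The same formula holds for $r=0$ with $1-f$ in place of $f$. When (9) holds, (8) therefore gives $2d\,|P_t(o)-\nu_{J_t}(o)|\le4w$ for all $o\in\mathcal O$. Since $\lambda(1-\lambda)\ge1/7$ on $I$,

$$
c_t(\lambda):=\sum_{o\in\mathcal O}\frac{P_t(o)^2}{\nu_\lambda(o)}\le1+\sum_{o\in\mathcal O}\frac{(P_t(o)-\nu_\lambda(o))^2}{\nu_\lambda(o)}\le1+7\big(|J_t-\lambda|+4w\big)^2. \tag{10}
$$

**Covering monotone sequences.** Divide $I$ into $K=\lceil d/(10\sqrt M)\rceil$ equal intervals. Let $\Lambda$ be the set of nondecreasing sequences $(\lambda_1,\dots,\lambda_T)$ of their midpoints. Then $|\Lambda|\le(T+1)^K$. On a successful run, some $\lambda\in\Lambda$ satisfies $|J_t-\lambda_t|\le g_0M/K$ for all $t<t^*$.

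For each fixed $\lambda\in\Lambda$, the process

$$
Z_t^\lambda=\prod_{k\le t}\frac{P_k(O_k)}{\nu_{\lambda_k}(O_k)\,c_k(\lambda_k)},
$$

set to zero once an observation leaves $\mathcal O$, is a nonnegative supermartingale starting at one. By Ville's inequality, with probability at least $9/10$ all these processes stay below $10|\Lambda|$.

Exclude the two events of probability at most $1/10$ identified so far. By (10), every remaining successful run has some $t\le T$, $\lambda\in\Lambda$ and $o\in\mathcal O^{t-1}$ such that

$$
(O_1,\dots,O_{t-1})=o,\qquad\prod_{k<t}P_k(o_k)\le\Gamma\prod_{k<t}\nu_{\lambda_k}(o_k),\qquad\alpha_t>\tfrac23, \tag{11}
$$

where

$$
\Gamma=10|\Lambda|\exp\big(7T(g_0M/K+4w)^2\big).
$$

**The probability of (11).** Fix $t$, $\lambda$ and $o$. Given $\theta$ and $\omega$, the variable $\prod_{k<t}\mathbf 1[O_k=o_k]/P_k(o_k)$ has mean at most one, with $0/0=0$. By Markov's inequality, the first two conditions in (11) have conditional probability at most $\Gamma\prod_{k<t}\nu_{\lambda_k}(o_k)$.

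For fixed $o$ and $\omega$, the policy of agent 1 is fixed. Its accuracy against a uniform $\theta$ is an average of $d$ independent variables in $[0,1]$, each with mean $1/2$. This accuracy exceeds $2/3$ with probability at most $e^{-d/18}$. Summing over $o$, $\lambda$ and $t$ gives

$$
\Pr(\text{success})\le\tfrac15+T|\Lambda|\,\Gamma\,e^{-d/18}.
$$

Finally, $\log(T+1)\le\sqrt M/8$ and $g_0M/K+4w\le11g_0M^{3/2}/d$. Hence

$$
\log\big(T|\Lambda|\,\Gamma\big)\le\log10+\frac{3\sqrt M}8+\frac d{40}+\frac d{100}.
$$

We have $\sqrt M=O(\sqrt d)$ and $1/40+1/100<1/18$. The success probability, averaged over $\theta$, is thus below $1/2$ for large $d$. The same holds for at least one $\theta$. ∎

In this class $N$ is polylogarithmic, so Theorem 1 gives success in $\tilde O(d^3/g^2)$ episodes. **The sample complexity is therefore $\tilde\Theta(d^3/g^2)$ when monotonicity and decentralization are both required, and $\tilde O(d)$ when only one is.**

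Taking $g_0=(\log d)^{-3}$ shows that the exponent of $n$ in Theorem 1 cannot be lowered. Taking $g_0=e^{-\sqrt d}$ shows the same for the exponent of $1/g$. The proof places no restriction on how $\mu_t$ is chosen, so the lower bound holds even if agents $2,\dots,N$ are told $\theta$.

## 5 Conclusion

Fully decentralized agents can reach a globally near-optimal joint policy from samples while no executed policy is worse than the one before it. They need only one improving change, for one agent, at the start. Relative to centralized training, the worst-case cost is a cube in the number of samples, and this is tight up to logarithms.

The algorithm uses a common clock and known indices, and its polynomial factors are too large for practical use. The lower bound concerns a structured class of games. We do not claim that the polynomial in Theorem 2 is optimal for the class of all tabular games, and its best exponents remain open.
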